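# How Far Can Counterfactual Data Augmentation Go? Sharp Limits for Monotone Mechanisms on Finite State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual data augmentation fits a structural causal model, recovers the noise behind each recorded transition, and replays that noise under other actions. Lu et al. (2020) justify it by an identifiability theorem for strictly monotone mechanisms and a convergence theorem for finite state spaces, but give no rates. We determine what these hypotheses are worth. Let the next state, in a finite ordered set, be an unknown strictly increasing function of a noise variable with $k$ values and unknown law.

If a fitted monotone model has Hellinger error $\eta$ at the factual and counterfactual inputs, the augmented transitions have total variation error $O(\min\{\eta,k\eta^2\})$. An example shows that this is tight.

Now suppose that rewards are known, that every state–action pair can be sampled, and that $G$ subjects have their own mechanisms but share the noise law. With $S$ states, $A$ actions and effective horizon $H$, the minimax number of transitions needed for $\varepsilon$-optimal policies is, up to one logarithmic factor,
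$$\frac{H^3}{\varepsilon^2}+GSA\cdot\min\Big\{\frac{kH^2}{\varepsilon},\ \frac{H^3}{\varepsilon^2}\Big\}.$$
Thus the cost per pair can fall from $1/\varepsilon^2$ to $k/\varepsilon$, and no further. The worst-case gain disappears if monotonicity is not strict or if its direction varies. We also prove that the same factor $k$ is necessary and sufficient in the class-dependent term for offline learning with a finite mechanism class under all-policy coverage.

## 1 Introduction

When each patient supplies only a few records, it is tempting to manufacture more. Lu et al. [1] propose to do so with a structural causal model (SCM). Their Theorem 1 identifies the counterfactual next state when the mechanism is strictly monotone in the noise. Their Theorem 2 concerns $Q$-learning on the augmented data, for finite state and action spaces and given transition dynamics.

Neither theorem says whether augmentation saves any data. There is reason for doubt, because the synthetic transitions come from a model fitted to the real ones. Without structural assumptions, an $\varepsilon$-optimal policy costs $\tilde\Theta(H^3/\varepsilon^2)$ samples per state–action pair [2, 3]. To our knowledge, no better guarantee is available for unknown monotone mechanisms.

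We study the models that meet the hypotheses of both theorems. Three properties govern the answer.

1. Strict monotonicity on a finite state space forces the noise to take $k\le S$ values. All transition laws then list the same probabilities in the same order, on different supports.
2. An order-preserving mislabeling of the noise has no cycles. Its errors form chains, and the probabilities along a chain must rise from zero and return to zero. A mislabeling that is hard to detect therefore moves very little mass.
3. A noise law whose square root rises and falls linearly hides a shift by one position as well as possible, up to constants. This example gives the lower bounds that depend on $k$.

**Contributions.**

1. We show that replaying recovered noise squares the error of a fitted monotone model, at the price of a factor $k$ that cannot be removed (Theorem 1).
2. For a general policy learned offline with a finite mechanism class and all-policy coverage, we match upper and lower bounds on the term that depends on the class (Theorem 2).
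3. For personalized policies in the tabular setting, we find the minimax sample complexity, up to constants when the failure probability is at most $1/(GSA)$ (Theorem 3). Strictness and a common direction are both necessary for the gain (Proposition 1).
4. We attain the improved rate with a polynomial-time method that replays only those counterfactuals that it can certify (Theorem 4).

## 2 Preliminaries

### 2.1 Structural Causal Models

The state space $\mathcal S$ is totally ordered and has $S$ elements. There are $A$ actions and $G$ subjects. A *context* is a triple $z=(c,s,a)$ of subject, state and action, and $R=GSA$ is the number of contexts. A *monotone model* $(f,p)$ generates the next state by
$$S_{t+1}=f_z(U_{t+1}),\qquad U_{t+1}\sim p,\tag{1}$$
where $p$ is a law on $\{1,\dots,k'\}$ and every $f_z$ is strictly increasing. The noise is drawn independently at each transition. We write $P_z$ for the law of $f_z(U)$, and $\mathcal M_k$ for the class of models with $k'\le k$.

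For $G=1$ this is the population model of [1]. For $G>1$ it is their personalized model, with a common noise law and arbitrary dependence of the mechanism on the subject. It includes additive and post-nonlinear models with discrete noise. Using the lexicographic order, it also includes additive noise on a lattice.

### 2.2 Counterfactual Reasoning

If outcome $x$ was observed in context $z$, the counterfactual outcome in context $z'$ is
$$T(x)=f_{z'}(f_z^{-1}(x)).$$
A fitted monotone model $(g,q)$, with transition laws $P^g_z$, gives the estimate $\hat T=g_{z'}\circ g_z^{-1}$. We set $\hat T(x)=\bot$ if $x$ is outside the range of $g_z$. In [1], $z$ and $z'$ differ only in the action. Our algorithms also replay noise across states and subjects, which (1) permits.

We use $h^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$ and $\mathrm{TV}(P,P')=\frac12\|P-P'\|_1\le h(P,P')$. The image of $P$ under $T$ is $T_\#P$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

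### 2.3 Policies

Rewards $r(s,a)\in[0,1]$ are known. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. Policies are stationary and may be randomized. A policy is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$ in every state. In lower bounds, the worst case is also taken over reward functions.

## 3 The Limits of Counterfactual RL Using SCMs

### 3.1 Identifiability with an Inexact Model

The identifiability theorem of [1] assumes that the fitted transition laws are exact. Our first result is its quantitative form. Put
$$\Lambda_k=\frac{1}{2\sin\frac{\pi}{2k+2}}\le\frac{k+1}{2}.$$

**Theorem 1.** *Let $(f,p)\in\mathcal M_k$. Let $(g,q)$ be any monotone model, with any number of noise values. For contexts $z\ne z'$, put $\eta=h(P_z,P^g_z)+h(P_{z'},P^g_{z'})$. Then*
$$P_z(\hat T\ne T)\le\Lambda_k^2\eta^2,\qquad \mathrm{TV}(\hat T_\#P_z,\,P_{z'})\le\min\{\eta,\ \Lambda_k\eta^2\}.$$
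*Conversely, suppose $S>k$. For every integer $1\le j\le k/2$ and every $0<\eta\le\sqrt2/j$, there are two such models with*
$$P_z(\hat T\ne T)\ge j^2\eta^2/3,\qquad \mathrm{TV}(\hat T_\#P_z,\,P_{z'})=j\eta^2/2.$$

Taking $j=\lfloor\min\{k/2,1/\eta\}\rfloor$ shows that both upper bounds have the right order for $k\ge2$ and $\eta\le1$, once the probability bound is capped at one.

**Remark 1 (replayed noise vs. fresh noise).** Sampling from the fitted model can have total variation error of order $\eta$, even for $k=2$ and a correct mechanism. Replay has error $O(k\eta^2)$ even when the mechanism is wrong. This gives a precise sense to the preference for recovered noise expressed in Remark 4 of [1]. It also locates the limit: the worst-case advantage ends when $k\eta$ is of order one.

### 3.2 Estimation of a General Policy

Let $G=1$. The learner knows a finite class $\mathcal F$ of strictly increasing mechanisms on a common noise set of size at most $k$. The class contains $f$, and $p$ is unknown. The data are $N\ge2$ independent transitions with contexts drawn from a law $\nu$.

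Let $J(\pi)$ be the value from a fixed initial distribution, and let $d^\pi$ be the normalized discounted occupancy measure. We assume *coverage*: $d^\pi\le C\nu$ for every policy $\pi$.

The method fits a model by maximum likelihood on half of the data. It recovers the noise of the other half, replays that noise in every context, and returns an optimal policy $\hat\pi$ of the resulting kernel.

**Theorem 2.** *(a) With probability at least $1-\delta$,*
$$J^*-J(\hat\pi)\lesssim \frac{CkH^2\big(\log(2|\mathcal F|/\delta)+k\log(Nk)\big)}{N}+\sqrt{\frac{H^3k\log(2k/\delta)}{N}}.$$

*(b) For all integers $k\ge2$ and $d,N\ge1$, and every $C\ge4$, there is such a problem with two actions, $|\mathcal F|=2^d$ and known $p$, on which every learner satisfies*
$$\max_{f\in\mathcal F}\ \mathbb E\big[J^*-J(\hat\pi)\big]\gtrsim\min\Big\{\frac{CkH^2d}{N},\ \sqrt{\frac{CH^3d}{N}},\ H\Big\}.$$

In (a), coverage and the size of the class enter only at order $1/N$. Part (b) shows that the term $CkH^2\log|\mathcal F|/N$ is optimal once $N\ge Ck^2H\log_2|\mathcal F|$. Below that sample size, the usual square-root lower bound applies. We do not claim that the terms in (a) that do not involve $\mathcal F$ are optimal.

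### 3.3 Estimation of Personalized Policies

We now drop the class $\mathcal F$ and allow any number of subjects. A learner is *$(\varepsilon,\delta)$-correct* if, on every model in $\mathcal M_k$, it returns an $\varepsilon$-optimal policy for every subject with probability at least $1-\delta$.

A *batch* learner fixes in advance how many independent transitions it takes from each context. Let $N^*(\varepsilon,\delta)$ be the least total for a correct batch learner. An *adaptive* learner chooses contexts, and when to stop, from what it has seen.

**Theorem 3.** *Let $S\ge9$, $A\ge2$, $2\le k\le S$, $0<\varepsilon\le H/40$ and $0<\delta\le1/16$. Put*
$$\Phi=\frac{H^3}{\varepsilon^2}+GSA\cdot\min\Big\{\frac{kH^2}{\varepsilon},\frac{H^3}{\varepsilon^2}\Big\}.$$
*Then*
$$\Phi\log(1/\delta)\ \lesssim\ N^*(\varepsilon,\delta)\ \lesssim\ \Phi\log(R/\delta).$$
*Every correct adaptive learner takes $\gtrsim\Phi$ transitions in expectation on some model. The second term of $\Phi$ remains necessary when $p$ is known.*

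The population pays $H^3/\varepsilon^2$ once, to learn the noise law. Each subject then pays $kH^2/\varepsilon$ per state–action pair, unless the unstructured rate is smaller. The proof shows that data from other subjects cannot reduce this charge. Up to logarithms, the largest possible saving over unstructured learning is therefore the factor
$$\min\Big\{GSA,\ \max\Big\{1,\frac{H}{k\varepsilon}\Big\}\Big\}.$$

The hypotheses cannot be weakened in either of the two obvious ways.

**Proposition 1.** *Let $S,A,\varepsilon,\delta$ be as in Theorem 3. Suppose that either*

*(i) $k=3$ and each $f_z$ may be strictly increasing or strictly decreasing, or*

*(ii) $k=4$ and each $f_z$ is only nondecreasing.*

*Then, even with $p$ known, a correct batch learner needs $\gtrsim RH^3\log(1/\delta)/\varepsilon^2$ transitions. A correct adaptive learner needs $\gtrsim RH^3/\varepsilon^2$ in expectation.*

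**Remark 2 (invertibility vs. monotonicity).** In case (i), the noise can be recovered exactly once the mechanism is known. The savings thus come from the common order, and invertibility alone does not provide them. The positive-weight generator of [1] is designed to impose a common order.

## 4 $Q$-Learning on Certified Counterfactuals

Applying Theorem 2 to all monotone mechanisms would cost order $k^2/\varepsilon$ per context, because describing a single $f_z$ can take order $k$ bits. Matching empirical quantiles does not help either. The quantile coupling sends the empirical law at $z$ to the empirical law at $z'$, which was already available.

Algorithm 1 matches ranks only when the match is certain, and it *restarts the ranks after each match*. Restarting matters because the uncertainty of a rank then depends only on the mass passed since the last match.

> **Algorithm 1: Policy Learning via Certified Augmentation**
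>
> 1. **Input:** at least $2m$ transitions from each context. Set $\ell=\log(12R^3/\delta)$ and $\tau=\sqrt{\ell/m}$.
> 2. **Certification.** Let $F_z$ be the empirical law of the first $m$ outcomes at $z$. Set $b_z=-\infty$ for all $z$.
>    - 2.1. For states $x>b_z$, form the intervals
>    $$I_z(x)=\Big[\sqrt{F_z((b_z,x))}+\tau,\ \sqrt{F_z((b_z,x])}-\tau\Big).$$
>    - 2.2. Find the least $t$ such that every context $z$ has a state $x_z$ with $t\in I_z(x_z)$. If there is none, go to step 3.
>    - 2.3. Store the *column* $(x_z)_z$, set $b_z=x_z$ for all $z$, and return to 2.1.
> 3. **Augmentation.** Discard the transitions used in step 2. To generate an outcome at $z$, choose a remaining transition uniformly from all contexts.
>    - 3.1. If its outcome is the entry for its own context in a stored column, return the $z$-entry of that column.
>    - 3.2. Otherwise, choose uniformly among the remaining transitions at $z$ whose outcome is not the $z$-entry of a stored column, and return its outcome. If there are none, return a fixed state.
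> 4. **Output:** for each subject, a deterministic optimal policy for the kernel $\hat P$ defined by step 3.

For fixed $z$, the intervals $I_z(x)$ are disjoint and ordered. Step 2.2 therefore merges $R$ sorted lists, and the algorithm runs in polynomial time. It does not need to know $k$.

**Theorem 4.** *Let the model be in $\mathcal M_k$, with $k\le S$. Suppose that the numbers of transitions per context are fixed, are at least $2m$, and sum to $N$. With probability at least $1-\delta$, both of the following hold.*

*(a) Every stored column equals $(f_z(u))_z$ for some noise value $u$. The noise values without a column have total probability at most $16k^2\ell/m$.*

*(b) For every subject, the output $\hat\pi$ and the optimal action-value function $\hat Q^*$ of $\hat P$ satisfy*
$$\|V^*-V^{\hat\pi}\|_\infty+\|\hat Q^*-Q^*\|_\infty\lesssim\sqrt{\frac{H^3\ell}{N}}+\frac{kH^2\ell}{m}.$$

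*The order $k^2/m$ in (a) is optimal. If $S>k\ge2$ and $\delta\le1/16$, then for any estimator $\hat T$ based on $n$ transitions per context, some model in $\mathcal M_k$ gives*
$$P_z(\hat T\ne T)\gtrsim\min\{1,\ k^2\log(1/\delta)/n\}$$
*with probability greater than $\delta$.*

**Remark 3 (convergence without given dynamics).** Under the usual visitation and step-size conditions, $Q$-learning on draws from step 3 converges almost surely to $\hat Q^*$ [4]. Part (b) is thus a finite-data counterpart of Theorem 2 of [1], with the dynamics unknown.

## 5 Related Work

Identification through monotonicity in scalar noise goes back at least to Matzkin [5], and Nasr-Esfahany et al. [6] treat bijective mechanisms more generally. Buesing et al. [7] use recovered noise for policy search.

The closest result to Theorem 1 is due to Kim et al. [8]. They show that counterfactuals from an invertible model are exact when only its noise law is wrong, and they give a bound linear in the error of the mechanism. Their fast estimation rate uses paired outcomes with shared noise. Theorem 1 allows a wrong mechanism and is quadratic in the observable error of fit. None of our results uses paired outcomes.

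Work on exogenous inputs obtains savings from a known mechanism [9, 10, 11], or from a known or approximately known additive one [12]. Asadi et al. [13] and Maillard and Talebi [14] study transition laws that agree up to a permutation, and they construct tighter confidence sets. Proposition 1 shows that unknown permutations give no worst-case gain for policy identification. Theorem 3 gives the gain for order-preserving relabelings.

Several of our tools are standard. The self-loop construction and the total-variance argument follow Azar et al. [2]. Hellinger control of value functions appears in Wang et al. [15]. We also use the discrete Wirtinger inequality [16], the methods of Le Cam and Assouad [17], and the usual Hellinger analysis of maximum likelihood [18].

## 6 Conclusion

On finite state spaces, strictly increasing mechanisms allow counterfactual augmentation to square the model error and to reduce the cost per state–action pair from $H^3/\varepsilon^2$ to $kH^2/\varepsilon$. Both gains are optimal in order. They require the noise to have few values relative to the target accuracy. Once $k\ge H/\varepsilon$, no method based on these hypotheses improves the unstructured worst-case rate by more than a logarithmic factor.

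---

## A Proof of Theorem 1

**Upper bounds.** Put $P'=\hat T_\#P_z$. Since $\hat T_\#P^g_z=P^g_{z'}$, data processing and the triangle inequality give $h(P',P_{z'})\le\eta$. In particular, $\mathrm{TV}(P',P_{z'})\le\eta$.

Let $\psi=f_{z'}$ and $\varphi=\hat T\circ f_z$, so that $P_{z'}=\psi_\#p$ and $P'=\varphi_\#p$. Whenever $\varphi(u)=\bot$, replace $\bot$ by a new symbol $\bot_u$. This changes neither distance, because $P_{z'}$ puts no mass on these symbols. Both maps are now injective, and $\varphi$ is strictly increasing where its value is a state.

For each $u$ with $\varphi(u)\ne\psi(u)$, draw an edge from $\psi(u)$ to $\varphi(u)$. All in-degrees and out-degrees are at most one. There is no cycle. Indeed, the labels of a cycle would form a set $B$ with $\varphi(B)=\psi(B)$, and two increasing bijections between the same finite ordered sets coincide. The edges therefore form disjoint paths, and $P'=P_{z'}$ off these paths.

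Take a path with edge labels $u_1,\dots,u_L$, where $L\le k$. Set $a_i=\sqrt{p_{u_i}}$ and $a_0=a_{L+1}=0$. At the $i$-th vertex, for $0\le i\le L$, the law $P'$ has mass $a_i^2$ and $P_{z'}$ has mass $a_{i+1}^2$. The path thus contributes
$$E=\sum_{i=0}^{L}(a_{i+1}-a_i)^2$$
to $h^2(P',P_{z'})$. The discrete Wirtinger inequality [16] states that $E\ge4\sin^2\frac{\pi}{2L+2}\sum_ia_i^2$. So the mislabeled mass on this path satisfies $\sum_ia_i^2\le\Lambda_k^2E$. By Cauchy–Schwarz, the path's contribution to the total variation is
$$\frac12\sum_i|a_{i+1}-a_i|\,(a_{i+1}+a_i)\le\sqrt E\,\Big(\sum_ia_i^2\Big)^{1/2}\le\Lambda_kE.$$
Summing over the paths proves both bounds.

**The ramp.** Fix an integer $j\ge1$ and $0<\lambda\le j^{-3}$. Define a law on $\{1,\dots,2j\}$ by
$$p_u=\lambda\min\{u,2j-u\}^2\quad(u<2j),\qquad p_{2j}=1-w,$$
where
$$w=\lambda(2j^3+j)/3\in[\tfrac23\lambda j^3,\ \lambda j^3].$$
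Identify the states with $1,\dots,S$ and fix an offset $x\ge0$. A *low* row sends each $u<2j$ to $x+u$, and a *high* row sends it to $x+u+1$. Both send $2j$ to the same state above $x+2j$.

The square roots of the two laws differ by $\sqrt\lambda$ at exactly $2j$ states. The laws are also shifts of one unimodal sequence, apart from their common last atom. Hence
$$h^2(\text{low},\text{high})=2j\lambda,\qquad \mathrm{TV}(\text{low},\text{high})=\lambda j^2.\tag{2}$$
The high row puts exactly $\lambda j^2$ more mass on the states above $x+j$.

**Lower bounds.** Take $x=0$ and $\lambda=\eta^2/(2j)$. Let both true rows be low. Let the fitted model have the same noise law, a low row at $z$ and a high row at $z'$. Then $\hat T\ne T$ with probability $w\ge j^2\eta^2/3$. By (2), the total variation is $j\eta^2/2$. ∎

## B Auxiliary Results

### B.1 Concentration

If $X$ is binomial with parameters $(n,q)$, then
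$$\Pr\Big(\big|\sqrt{X/n}-\sqrt q\big|>\sqrt{\ell/n}\Big)\le2e^{-\ell}.\tag{3}$$
This follows from Chernoff's bound, because relative entropy is at least $h^2$.

### B.2 Perturbing an MDP

Fix two kernels $P$ and $\hat P$ for one subject. For a deterministic policy $\pi$, put $\Gamma^\pi=(I-\gamma P^\pi)^{-1}$, and define $\hat\Gamma^\pi$ likewise. All norms in this subsection are sup norms.

**Lemma 1.** *Suppose that $h^2(P_z,\hat P_z)\le\kappa\le1/(50H)$ for all $z$.*

*(a) For every deterministic $\pi$ and every $v\ge0$,*
$$\|\hat\Gamma^\pi v-\Gamma^\pi v\|\le6\sqrt{H\kappa}\,\|\Gamma^\pi v\|.$$
*In particular, $\|\hat\Gamma^\pi v\|$ and $\|\Gamma^\pi v\|$ are within a factor of two of each other.*

*(b) Suppose also that $|(\hat P_z-P_z)V^*|\le\alpha\sqrt{\mathrm{Var}_{P_z}V^*}+\beta$ for all $z$. Put $\epsilon_0=\sqrt2\,\alpha H^{3/2}+H\beta$. Then $\|\hat Q^*-Q^*\|\le3\epsilon_0$, and every deterministic optimal policy of $\hat P$ is $8\epsilon_0$-optimal for $P$.*

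*Proof.* We omit the superscript $\pi$ where it is fixed. For any function $W$, put $v_W=(I-\gamma P)W$. Then
$$\gamma^2\,\mathrm{Var}_PW=\gamma^2P(W^2)-(W-v_W)^2\le-(I-\gamma P)(W^2)+2Wv_W.$$
Apply $\Gamma$, and then use Jensen's inequality for the stochastic matrix $\Gamma/H$. This gives
$$\gamma\,\big\|\Gamma\sqrt{\mathrm{Var}_PW}\big\|\le\sqrt{2H\,\|W\|\,\big\|\Gamma|v_W|\big\|}.\tag{4}$$

(a) Take $W=\hat\Gamma v\ge0$ and $\xi=\gamma(\hat P-P)W$. Then $v_W=v+\xi$ and $W=\Gamma v+\Gamma\xi$.

In each row, write $\hat P-P=2\sqrt P\,e+e^2$, where $e=\sqrt{\hat P}-\sqrt P$. Applying this to $W$ minus its mean, and using Cauchy–Schwarz, gives
$$|\xi|\le2\gamma\sqrt{\kappa\,\mathrm{Var}_PW}+\kappa\|W\|.$$
Let $X=\|\Gamma|\xi|\|$. Both $\|W\|$ and $\|\Gamma|v_W|\|$ are at most $\|\Gamma v\|+X$. By (4),
$$X\le\big(2\sqrt{2H\kappa}+H\kappa\big)(\|\Gamma v\|+X)\le3\sqrt{H\kappa}\,(\|\Gamma v\|+X).$$
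Since $3\sqrt{H\kappa}<1/2$, the first claim follows. The second follows from $6\sqrt{H\kappa}<1$ and the symmetry between $P$ and $\hat P$.

(b) Put $y(s,a)=V^*(s)-Q^*(s,a)\ge0$ and $\xi=\gamma(\hat P-P)V^*$. For every deterministic $\pi$, we have $(I-\gamma P^\pi)V^*=r^\pi+y^\pi\ge0$. Thus (4) with $W=V^*$ gives $\|\Gamma^\pi|\xi^\pi|\|\le\epsilon_0$. Part (a) then gives $\|\hat\Gamma^\pi|\xi^\pi|\|\le2\epsilon_0$. Moreover,
$$V^*-V^\pi=\Gamma^\pi y^\pi,\qquad V^*-\hat V^\pi=\hat\Gamma^\pi(y^\pi-\xi^\pi).$$
Use the second identity with $\pi^*$, for which $y^{\pi^*}=0$. It gives $V^*-\hat V^*\le2\epsilon_0$.

Now use it with an optimal policy $\hat\pi$ of $\hat P$. It gives $V^*-\hat V^*\ge-2\epsilon_0$ and $\|\hat\Gamma^{\hat\pi}y^{\hat\pi}\|\le4\epsilon_0$. By (a), $\|V^*-V^{\hat\pi}\|\le8\epsilon_0$.

Finally, $\hat Q^*-Q^*=\gamma\hat P(\hat V^*-V^*)+\xi$, and $\|\xi\|\le\epsilon_0$. ∎

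### B.3 Two-Point Bounds

**Lemma 2.** *Suppose that two models differ only in the law of one source of independent draws. Let the squared Hellinger distance between the two laws be at most $\kappa\le1$. Suppose that no answer is acceptable for both models, and that a learner answers acceptably with probability at least $1-\delta$ in each, where $\delta\le1/16$.*

*Then a batch learner uses at least $\log(1/\delta)/(4\kappa)$ draws from this source. An adaptive learner uses at least $1/(30\kappa)$ in expectation under the first model.*

*Proof.* Let $E$ be an event that depends on the source only through its first $t$ draws. Le Cam's inequality [17] gives
$$\Pr\nolimits_0(E^c)+\Pr\nolimits_1(E)\ge\tfrac12(1-\kappa/2)^{2t}\ge\tfrac12e^{-2\kappa t}.$$
For a batch learner, let $E$ be the event that the answer is acceptable for the first model. Then $4\delta\ge e^{-2\kappa t}$, which gives the first claim.

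For an adaptive learner using $n$ draws, put $t=4\mathbb E_0n$, and intersect the same event with $\{n\le t\}$. By Markov's inequality, the left side is at most $1/4+2\delta\le3/8$. Hence $t\ge\log(4/3)/(2\kappa)$. ∎

### B.4 A Hard MDP

Fix $j\ge1$ and $\Delta>0$ with $j\Delta\le1/H$. Use the ramp with $\lambda=\Delta/j^2$ and offset $x=j$, so that $w\le1/H$. There are three kinds of state.

- States $1,\dots,2j$ are *bad*. They have reward $0$ and mechanism $u\mapsto u$.
- States $2j+1,\dots,4j$ are *good*. They have reward $1$ and mechanism $u\mapsto2j+u$.
- The other states are *decision states*. At a decision state $s$, each row is low or high, and it sends $u=2j$ back to $s$. Action 1 is always low and has reward $\gamma H\Delta/2$. All other actions have reward $0$.

Every row is strictly increasing. Good states have value $H$, and bad states have value $0$. Let $\omega_a$ be the probability that action $a$ moves from $s$ to a good state. Then
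$$V^\pi(s)=D\sum_a\pi(a|s)\big(r(s,a)+\gamma H\omega_a\big),\qquad D=\frac1{1-\gamma+\gamma w}\ge\frac H2.\tag{5}$$
Changing a row from low to high raises $\omega_a$ by $\Delta$. By (2), the two rows have squared Hellinger distance $2\Delta/j\le1$.

Compare the model in which all rows at $s$ are low with the one in which only the row of an action $a\ne1$ is high. By (5), a policy loses at least $D\,\pi(a|s)\,\gamma H\Delta/2$ at $s$ in the first. It loses at least $D(1-\pi(a|s))\gamma H\Delta/2$ in the second. Therefore
$$\text{for every policy, the two losses at }s\text{ sum to at least }H^2\Delta/8.\tag{6}$$

## C Proof of Theorem 2

**(a)** Let $n=\lfloor N/2\rfloor$. We may take the noise set to have size exactly $k$, because the bound increases with $k$.

*Fitting.* Maximize the likelihood of the first $n$ transitions over $g\in\mathcal F$ and over laws $q$ proportional to nonzero vectors in $\{0,\dots,nk\}^k$. The law proportional to $(\lceil nkp_u\rceil)_u$ has $q_u\ge p_u/(1+1/n)$. So the maximizer has likelihood ratio at least $1/e$ against the truth.

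For a fixed candidate, put $\kappa=\mathbb E_\nu h^2(P_z,P^g_z)$. The square root of its likelihood ratio has expectation $(1-\kappa/2)^n$. The ratio therefore reaches $1/e$ with probability at most $e^{1/2-n\kappa/2}$. By a union bound, with probability at least $1-\delta/2$ the maximizer satisfies
$$\kappa\le\frac{1+2\log(2|\mathcal F|/\delta)+2k\log(nk+1)}{n}.$$

*Replay.* Condition on the fitted model. For each of the next $n$ transitions, recover $\hat U=g_z^{-1}(S_{t+1})$, setting $\hat U=1$ if the inverse is undefined. Let $\bar q$ be the law of $\hat U$ and let $\hat q$ be its empirical law. Put $\bar P_z=(g_z)_\#\bar q$ and $\hat P_z=(g_z)_\#\hat q$. The output is a deterministic optimal policy of $\hat P$.

The law $\bar P_{z'}$ is the average over $z\sim\nu$ of $\hat T_\#P_z$, with $\bot$ replaced by $g_{z'}(1)$. This replacement cannot increase the distance to $P_{z'}$. The upper bounds of Theorem 1, whose proof also covers $z=z'$, and convexity give
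$$\mathbb E_\nu\,\mathrm{TV}(\bar P_z,P_z)\le4\Lambda_k\kappa.$$
The simulation identity is $\bar J(\pi)-J(\pi)=\gamma H\,\mathbb E_{d^\pi}[(\bar P_z-P_z)\bar V^\pi]$. With coverage, it gives
$$|\bar J(\pi)-J(\pi)|\le4C\Lambda_kH^2\kappa\quad\text{for all }\pi.$$

*Sampling error.* By (3), with probability at least $1-\delta/2$, every $z$ satisfies
$$h^2(\hat P_z,\bar P_z)=h^2(\hat q,\bar q)\le\kappa':=k\log(4k/\delta)/n.$$
If $H\kappa'\le1/50$, Lemma 1(a) gives $|\hat J(\pi)-\bar J(\pi)|\le6H^{3/2}\sqrt{\kappa'}$ for every deterministic $\pi$. Otherwise the trivial bound $H$ is already $\lesssim H^{3/2}\sqrt{\kappa'}$. Applying these estimates to $\pi^*$ and $\hat\pi$ proves (a).

**(b)** Use the MDP of B.4 with $d$ decision states and two actions. Let the initial distribution be uniform on the decision states. At each decision state $s$, an unknown bit determines whether action 2 is low or high. This defines $\mathcal F$.

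*Coverage.* Let $d_0$ and $d_1$ be the state occupancies that result when every exit from a decision state is low or high, respectively. The exit time has the same law for all actions and bits. Hence every policy's state occupancy is a convex combination of $d_0$ and $d_1$.

Give each pair $(s,a)$ mass $(d_0(s)+d_1(s))/C$, and put the remaining mass $1-4/C$ on one pair at a bad state. The resulting law $\nu$ satisfies coverage. At decision states, $\nu(s,2)\le2/(Cd)$.

*Testing one bit.* Put $\theta=Cd/(8N)$, and suppose that $\Delta\le j\theta$. Flipping one bit gives two sample laws with Hellinger affinity at least
$$\Big(1-\frac{2\Delta}{Cdj}\Big)^N\ge\frac34.$$
Their overlap $1-\mathrm{TV}$ is therefore at least $\frac12(\frac34)^2\ge\frac14$. By (6), under uniformly random bits, the expected loss at each decision state is at least $H^2\Delta/64$. The same bound holds for $J^*-J(\hat\pi)$.

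*Parameters.* If $H\theta>1$, take $j=1$ and $\Delta=1/H$. Otherwise take $j=\lfloor\min\{k/2,(H\theta)^{-1/2}\}\rfloor$ and $\Delta=j\theta$. In both cases $j\Delta\le1/H$, $\Delta\le j\theta$ and $2j\le k$. Also,
$$H^2\Delta\gtrsim\min\{H,\ kH^2\theta,\ H^{3/2}\sqrt\theta\}.\qquad∎$$

## D Proofs of Theorem 3 and Proposition 1

**Upper bound.** If $k\le H/\varepsilon$, apply Theorem 4, proved in Appendix E, with equal numbers of transitions in all contexts.

If $k>H/\varepsilon$, use Theorem 1 of [3]. It states that, for $0<\varepsilon\le H$, a batch learner finds an $\varepsilon$-optimal policy in any finite discounted MDP with probability at least $1-\delta$ from
$$O\big(H^3\varepsilon^{-2}\log(SAH/(\varepsilon\delta))\big)$$
samples per state–action pair. Apply it to each subject with failure probability $\delta/G$. Since $H/\varepsilon<k\le S$, the logarithm is $\lesssim\log(R/\delta)$.

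**Lower bound: the mechanisms.** Use B.4 for every subject, with
$$\Delta=20\varepsilon/H^2,\qquad j=\big\lfloor\min\{k/2,\ S/6,\ H/(20\varepsilon)\}\big\rfloor.$$
Then $j\ge1$, $j\Delta\le1/H$ and $j\gtrsim\min\{k,H/\varepsilon\}$. At least $S/3$ states are decision states.

In the base model, all rows at decision states are low. For each context $z=(c,s,a)$ with $s$ a decision state and $a\ne1$, form an alternative by making only that row high. There are at least $R/6$ such contexts, and all these models share $p$.

By (6), the two losses sum to at least $2.5\varepsilon$. So no policy is $\varepsilon$-optimal for subject $c$ in both the base model and the alternative.

Apply Lemma 2 to the outcomes at $z$, with $\kappa=2\Delta/j$. A batch learner must take $\gtrsim jH^2\log(1/\delta)/\varepsilon$ transitions at $z$, however many it takes elsewhere. An adaptive learner must take $\gtrsim jH^2/\varepsilon$ there in expectation under the base model. Summing over $z$ gives the second term of $\Phi$.

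**Lower bound: the noise law.** Use two noise values with probabilities $(w,1-w)$, two bad states and two good states, ordered as in B.4. At a decision state, the second noise value causes a self-loop. Under action 1, the first noise value leads to a good state and the reward is $0$. Under every other action, it leads to a bad state and the reward is $\gamma/2$.

Keep this mechanism fixed, and compare
$$w_\pm=\frac{1\pm\theta}{2H},\qquad\theta=\frac{20\varepsilon}{H}\le\frac12.$$
In (5), the advantage of action 1 is $\pm\gamma\theta/2$. The two losses of any policy thus sum to at least $H\theta/8=2.5\varepsilon$.

The two noise laws have squared Hellinger distance at most $\theta^2/H+\theta^2/H^2\le2\theta^2/H$. Every transition, in any context, is a fixed function of one noise draw. Lemma 2 gives the first term of $\Phi$. The larger of the two lower bounds is at least half their sum. ∎

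**Proof of Proposition 1.** Put $w=1/H$ and $\Delta=20\varepsilon/H^2\le w/2$. Redefine a low row at a decision state $s$ to have probabilities
$$\Big(\frac{w+\Delta}2,\ 1-w,\ \frac{w-\Delta}2\Big)\quad\text{on (a bad state, }s\text{, a good state)}.$$
A high row exchanges the first and last probabilities. Keep the rewards of B.4. Then (5) and (6) still hold, and the squared Hellinger distance is at most $2\Delta^2/w=800\varepsilon^2/H^3\le1$. It remains to realize these rows in the two classes.

For (i), put three bad states below all decision states and three good states above them. Take $p$ to be the displayed vector. Low rows are increasing and high rows are decreasing. At bad and good states, map the noise increasingly onto the state's own block.

For (ii), order one absorbing bad state, one absorbing good state, and then the decision states. Take
$$p=\Big(\frac{w-\Delta}2,\ \Delta,\ \frac{w-\Delta}2,\ 1-w\Big).$$
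A low row is (bad, bad, good, $s$), and a high row is (bad, good, good, $s$).

In both cases, at least $S/3$ states are decision states. Apply Lemma 2 to each of the at least $R/6$ alternatives, as before. ∎

## E Proof of Theorem 4

We may assume that there are exactly $k$ noise values.

**(a)** The preimage under $f_z$ of an interval of states is an interval of noise values. By (3), outside an event of probability $2Rk^2e^{-\ell}$,
$$\big|\sqrt{F_z(I)}-\sqrt{P_z(I)}\big|\le\tau\quad\text{for every context }z\text{ and interval }I.\tag{7}$$
Assume (7). Suppose inductively that $b_z=f_z(v)$ for all $z$, with $v=0$ and $f_z(0)=-\infty$ at the start. Put $M_u=p_{v+1}+\dots+p_u$, so that $M_v=0$.

*Stored columns are correct.* If $t\in I_z(x_z)$, then $x_z$ was observed at $z$. Hence $x_z=f_z(u_z)$ for some $u_z>v$. By (7),
$$\sqrt{M_{u_z-1}}\le t<\sqrt{M_{u_z}}.$$
These intervals are disjoint for different noise values and do not depend on $z$. So all the $u_z$ are equal, which completes the induction.

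*Little mass is skipped.* Suppose that $\sqrt{M_u}-\sqrt{M_{u-1}}>4\tau$. By (7), the point $t=\sqrt{M_{u-1}}+2\tau$ lies in $I_z(f_z(u))$ for every $z$. The algorithm takes the least admissible $t$, so it neither passes $u$ nor stops before reaching it.

Consequently, every skipped value has $\sqrt{M_u}-\sqrt{M_{u-1}}\le4\tau$. By telescoping, a maximal run of $L$ skipped values has mass at most $16L^2\tau^2$. Let $K$ be the set of certified noise values and $\rho$ the mass of its complement. The lengths of the runs sum to at most $k$, so
$$\rho\le16k^2\tau^2.\tag{8}$$

**(b)** Condition on the data used for certification, and assume (7). The $N'\ge N/2$ remaining transitions have independent noise values. At least $m$ of them belong to each context.

Partition the noise values into the singletons of $K$ and the complement of $K$. There are at most $k$ nonempty cells. Let $\hat p_u$, for $u\in K$, and $\hat\rho$ be their pooled empirical frequencies.

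Let $\sigma_z$ be the law of $f_z(U)$ given $U\notin K$. Let $\hat\sigma_z$ be the law used in step 3.2, and let $n_z$ be the number of transitions on which it is based. Then
$$\hat P_z=\sum_{u\in K}\hat p_u\,\delta_{f_z(u)}+\hat\rho\,\hat\sigma_z.$$
Define $\tilde P_z$ by replacing $\hat\sigma_z$ with $\sigma_z$. If $\rho=0$, these last terms vanish. Let $V$ be the true optimal value function of the subject in context $z$.

*The pooled part.* Applying (3) to each cell gives
$$h^2(\tilde P_z,P_z)\le k\tau^2,\qquad\sqrt{\hat\rho}\le\sqrt\rho+\tau.$$
The quantity $\tilde P_zV$ is an average of $N'$ independent copies of $\mathbb E[V(f_z(U))\mid\text{cell of }U]$. This variable lies in $[0,H]$, has mean $P_zV$, and has variance at most $\mathrm{Var}_{P_z}V$. Bernstein's inequality gives
$$|(\tilde P_z-P_z)V|\le2\sqrt{\ell\,\mathrm{Var}_{P_z}V/N}+H\tau^2.$$

*The uncertified part.* If $\rho\le4\tau^2$, then $\hat\rho\le9\tau^2$. In this case,
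$$h^2(\hat P_z,\tilde P_z)\le18\tau^2,\qquad|(\hat P_z-\tilde P_z)V|\le9H\tau^2.$$

If $\rho>4\tau^2$, then $\hat\rho\le9\rho/4$, and (3) gives $n_z\ge m\rho/4$. Conditionally on $n_z$, the uncertified outcomes at $z$ are independent draws from $\sigma_z$. So (3) and Hoeffding's inequality give
$$h^2(\hat\sigma_z,\sigma_z)\le k\ell/n_z,\qquad|(\hat\sigma_z-\sigma_z)V|\le H\sqrt{\ell/(2n_z)}.$$
Multiplying by $\hat\rho$ and using (8), we obtain
$$h^2(\hat P_z,\tilde P_z)\le9k\tau^2,\qquad|(\hat P_z-\tilde P_z)V|\le\tfrac{9\sqrt2}{4}H\tau\sqrt\rho\le13Hk\tau^2.$$

*Combining the bounds.* The failure probabilities, including that of (7), sum to at most
$$2e^{-\ell}(Rk^2+k+Rk+3R)\le12R^3e^{-\ell}=\delta.$$
Outside these events, the distance and deviation hypotheses of Lemma 1 hold for every subject with
$$\kappa=28k\ell/m,\qquad\alpha=2\sqrt{\ell/N},\qquad\beta=14Hk\ell/m.$$
If $H\kappa\le1/50$, Lemma 1(b) proves the claim. Otherwise $kH^2\ell/m\gtrsim H$, and the claim is trivial.

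**Optimality of (a).** Use the ramp with $x=0$, $j=\lfloor k/2\rfloor$ and
$$2j\lambda=\kappa:=\min\Big\{\frac1{j^2},\ \frac{\log(1/\delta)}{8n}\Big\}.$$
Let all rows be low, except that the row at $z'$ is low in one model and high in the other. The two counterfactual maps disagree on a set of $P_z$-mass $w\ge j^2\kappa/3$. So no estimate has error below $w/2$ in both models.

Since $n<\log(1/\delta)/(4\kappa)$, Lemma 2 shows that in one of the two models, with probability greater than $\delta$, the error is at least
$$j^2\kappa/6\gtrsim\min\{1,\ k^2\log(1/\delta)/n\}.\qquad∎$$
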